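# The Exact Minimax Excess Risk for High-Dimensional Classification with a Lipschitz Conditional Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible prefactor in excess risk bounds for binary classification when the conditional class probability is $\lambda$-Lipschitz on $[0,1]^d$ and the input coordinates are independent with a common law. For the least squares loss and the modified logistic and exponential losses, we find the minimax excess risk up to a factor $1+o(1)$ as $d\to\infty$. The result holds along every sequence of sample sizes $n$ for which this risk tends to zero. It is expressed through a one-dimensional problem: maximize the von Neumann entropy of a correlation kernel of given Dirichlet energy. For uniform inputs and least squares, the risk is equivalent to $4\lambda^2\log(d/\log n)/(\pi^2\log n)$ when $\log d\ll\log n\ll d$, and to $2e\lambda^2(\pi d)^{-1}n^{-2/(d+2)}$ when $\log n\gg d$. We also determine the transition between these regimes. For the hinge and 0-1 losses, our upper and lower bounds differ by the factor $\sqrt{2/\pi}$.

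## 1 Introduction

Let $X\in[0,1]^d$ be a predictor, let $Y\in\{1,-1\}$ be its label, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. A discriminant function $f$ is commonly assessed by its risk $R^\phi(f)=\mathbb E\phi(Yf(X))$ under a convex surrogate loss $\phi$ (Zhang, 2004; Bartlett et al., 2006). Its excess $\phi$-risk is $R^\phi(f)-\inf_gR^\phi(g)$. For Lipschitz $\eta$ and the least squares loss, the optimal rate with $n$ observations is $n^{-2/(d+2)}$ (Stone, 1982).

This rate is close to one unless $n$ is exponential in $d$. In high dimension, the content of a risk bound therefore lies largely in its prefactor. Shen, Jiao, Lin and Huang (2021) made this point for classification with convolutional neural networks (CNNs). For Lipschitz $\eta$, they stated prefactors of order $d^2$ for least squares and $d^{3/2}$ for a modified logistic loss. For a modified exponential loss, their prefactor is exponential in $\sqrt d$.

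What is the true prefactor for these losses, and how does it change as $n$ ranges from nearly polynomial in $d$ to arbitrarily large? We answer this question, including the leading constant, for inputs with independent coordinates.

### 1.1 Our contributions

(i) We give one formula for the minimax excess $\phi$-risk, exact up to $1+o(1)$, whenever $d\to\infty$ and $\log n/\log d\to\infty$. There is no upper restriction on $n$. The closest earlier result (Bizeul and Klartag, 2025) gives the order of the regression risk, up to constants, for subexponential $n$.

(ii) We identify what governs the constant. It is the spectral gap of the coordinate law when $\log n\ll d$, and its Shannon entropy when $\log n\gg d$. In between it is a constrained von Neumann entropy, which we compute in closed form for normal inputs.

(iii) We obtain the upper bound from subadditivity of the von Neumann entropy. For the matching lower bound, we show that a tensor-product Gaussian field can be made Lipschitz at asymptotically no cost.

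(iv) We evaluate the constants for the three quadratic-type losses above. For $\log n\gg d$, all three are of order $1/d$.

Section 2 sets up the problem. Section 3 gives the two bounds on which the analysis rests, and Section 4 states the main result. Section 5 treats specific losses. Sections 6 and 7 discuss earlier work and what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Minimax excess risk

**Assumption 1.** The coordinates of $X$ are independent with common law $\mu$. This law has a positive, continuously differentiable density $\rho$ on $[0,1]$.

The Shannon entropy and spectral gap of $\mu$ are
$$h=-\int_0^1\rho\log\rho,\qquad \Lambda=\inf_u\frac{\int (u')^2\,d\mu}{\operatorname{Var}_\mu(u)}.$$
For the uniform law, $h=0$ and $\Lambda=\pi^2$. We write $P=\mu^{\otimes d}$. Norms of functions on the cube are $L^2(P)$ norms.

Fix $\lambda>0$. Let $\mathcal C$ be the class of $\eta:[0,1]^d\to[0,1]$ with $|\eta(x)-\eta(y)|\le\lambda\|x-y\|_2$. Given an i.i.d. sample $D_n=\{(X_i,Y_i)\}_{i=1}^n$, define
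$$M^\phi_{n,d}=\inf_{\hat f}\sup_{\eta\in\mathcal C}\ \mathbb E\Big\{R^\phi(\hat f)-\inf_gR^\phi(g)\Big\}.$$
Estimators may be randomized and may depend on $\mu$ and $\lambda$. Define $M^{0\text{-}1}_{n,d}$ in the same way for the misclassification error.

Unless stated otherwise, $\mu$, $\lambda$ and $\phi$ are fixed, and limits are taken along any sequence with
$$d\to\infty,\qquad \log n/\log d\to\infty. \tag{1}$$
We write $a\sim b$ if $a/b\to1$. The positive constants $c,C$ do not depend on $n$ or $d$.

### 2.2 Convex surrogate loss functions

The minimal conditional risk and the conditional excess risk are
$$H(p)=\inf_a\{p\phi(a)+(1-p)\phi(-a)\},\qquad \ell(p,a)=p\phi(a)+(1-p)\phi(-a)-H(p).$$
The excess $\phi$-risk of $f$ equals $\mathbb E\,\ell(\eta(X),f(X))$.

**Assumption 2.** There is $c_\phi\in(0,\infty)$ with the following properties.

(a) For some measurable $g:[0,1]\to\mathbb R$, we have $\ell(p,g(q))\le c_\phi(p-q)^2/2$ for all $p,q\in[0,1]$.

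(b) For each $c'<c_\phi$, the function $H(p)+c'p^2/2$ is concave on some nondegenerate closed subinterval of $(0,1)$.

In the examples, $c_\phi$ is the supremum of $-H''$.

### 2.3 Covariance operators and their entropy

A *state* is a positive semidefinite operator of trace one. Write a state on $L^2(\mu)$ as $\gamma=\sum_kp_k\,u_k\otimes u_k$ with orthonormal $u_k$. Its entropy, energy and variance function are
$$\operatorname{Ent}(\gamma)=-\sum_kp_k\log p_k,\qquad \mathcal E(\gamma)=\sum_kp_k\int(u_k')^2d\mu,\qquad v_\gamma=\sum_kp_ku_k^2.$$
The same definitions apply on $L^2(P)$, with gradients in place of derivatives. If $\gamma$ is the covariance operator of a centered random function $Z$, then $v_\gamma(t)=\mathbb EZ(t)^2$ and $\mathcal E(\gamma)=\mathbb E\int (Z')^2d\mu$.

**Definition 1 (Entropy function).** For $\theta>0$, let
$$S(\theta)=\sup\{\operatorname{Ent}(\gamma):\ \gamma\text{ is a state on }L^2(\mu),\ v_\gamma=1\text{ a.e.},\ \mathcal E(\gamma)\le\theta\}.$$

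**Lemma 2.** *Under Assumption 1, $S$ is finite, continuous, concave and strictly increasing on $(0,\infty)$. Moreover,*
$$S(\theta)\sim\frac\theta\Lambda\log\frac1\theta\quad(\theta\to0),\qquad S(\theta)=\frac12\log\frac{e\theta}{2\pi}+h+o(1)\quad(\theta\to\infty).$$

It follows that there are unique positive numbers $\theta=\theta_{n,d}$ and $\sigma=\sigma_{n,d}$ with
$$\sigma^2=\frac{\lambda^2}{d\theta},\qquad n\sigma^2=e^{dS(\theta)}. \tag{2}$$
If $d\theta$ stayed bounded along a subsequence, Lemma 2 would give $\log n=O(\log d)$ there. Hence (1) implies $d\theta\to\infty$ and $\sigma\to0$.

## 3 Excess $\phi$-risk

### 3.1 Reduction to estimating the conditional probability

Let $Q_{n,d}=\inf_{\hat\eta}\sup_{\eta\in\mathcal C}\mathbb E\|\hat\eta-\eta\|^2$. The hinge loss is $\phi(a)=\max\{1-a,0\}$.

**Lemma 3.** *Under Assumption 2, $M^\phi_{n,d}\le c_\phi Q_{n,d}/2$. Also, $M^{\rm hinge}_{n,d}=2M^{0\text{-}1}_{n,d}\le2\sqrt{Q_{n,d}}$.*

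### 3.2 Estimation error

**Theorem 4.** *Under Assumption 1 and (1), $Q_{n,d}\le(1+o(1))\sigma^2$. This bound is attained by an estimator that is linear in the variables $(1+Y_i)/2$.*

The proof considers the part of a prior's second-moment operator that $n$ observations cannot resolve. After normalization, this part is a state with large entropy and small energy. It also cannot concentrate on exponentially rare inputs. This last property is the origin of the constraint $v_\gamma=1$.

### 3.3 A least favorable prior

**Theorem 5.** *Suppose that Assumption 1 and (1) hold and that $\theta_{n,d}$ converges in $[0,\infty]$. Fix $p_0,\varepsilon\in(0,1)$. For all large $d$ there is a centered Gaussian field $G$ on $[0,1]^d$ with $\mathbb EG(x)^2\equiv1$, and a random function $F$ determined by $G$, such that:*

*(a) $|F|\le A$ for a constant $A=A(\varepsilon)$, and $\eta=p_0+\sigma F/(1+\varepsilon)$ belongs to $\mathcal C$;*

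*(b) $\limsup\mathbb E\|F-G\|^2\le\varepsilon^2$;*

*(c) if $D_n$ is generated from this $\eta$, then $\mathbb E\|\mathbb E(G\mid D_n)\|^2\to0$.*

Thus a Lipschitz function can fluctuate with standard deviation almost $\sigma$ while the sample is asymptotically useless for predicting the fluctuation.

## 4 Sharp error bounds

### 4.1 The minimax excess risk

**Theorem 6 (Exact minimax excess $\phi$-risk).** *Suppose that Assumption 1 and (1) hold. For every loss satisfying Assumption 2,*
$$M^\phi_{n,d}\sim\frac{c_\phi}{2}\,\sigma_{n,d}^2 .$$
*For the hinge and 0-1 losses,*
$$\big(\sqrt{2/\pi}-o(1)\big)\sigma_{n,d}\le M^{0\text{-}1}_{n,d}=\tfrac12M^{\rm hinge}_{n,d}\le(1+o(1))\sigma_{n,d}.$$

**Corollary 7.** *Under Assumption 1 and (1),*
$$\sigma_{n,d}^2\sim\begin{cases}\dfrac{\lambda^2}{\Lambda}\,\dfrac{\log(d/\log n)}{\log n},&\text{if }(\log n)/d\to0,\\[2ex] \dfrac{\lambda^2}{d\,S^{-1}(s)},&\text{if }(\log n)/d\to s\in(0,\infty),\\[2ex] \dfrac{e^{1+2h}\lambda^2}{2\pi d}\,n^{-2/(d+2)},&\text{if }(\log n)/d\to\infty.\end{cases}$$

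Two consequences deserve mention.

- The sample size may grow arbitrarily fast. The lower and upper limits of $d\,n^{2/(d+2)}M^\phi_{n,d}$, taken as $n\to\infty$ with $d$ fixed, therefore both converge to $c_\phi e^{1+2h}\lambda^2/(4\pi)$ as $d\to\infty$.
- Condition (1) excludes no sequence with $d\to\infty$ and $M^\phi_{n,d}\to0$. If $n=d^k$ and $k\to\infty$ slowly enough, then $M^\phi_{n,d}\sim c_\phi\lambda^2/(2\Lambda k)$. Since $k$ may grow as slowly as we please and the minimax risk is nonincreasing in $n$, it cannot vanish along $n\le d^C$.

### 4.2 Exponential sample sizes

The constraint $v_\gamma=1$ changes the answer in the middle regime, even for uniform inputs. Without it, the unique entropy maximizer is a normalized Neumann heat kernel, whose diagonal is not constant. The supremum in Definition 1 is attained, so it is strictly smaller than the unconstrained one; see facts (F2) and (F5) in Appendix A. For normal inputs the effect is explicit.

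**Proposition 8.** *Let $X$ be standard normal in $\mathbb R^d$, and define $\mathcal C$ on $\mathbb R^d$. Suppose that $d\to\infty$ and*
$$(\log n)/d\to(m+1)\log(m+1)-m\log m$$
*for some $m>0$. Then the conclusions of Theorem 6 hold with $\sigma^2_{n,d}\sim\lambda^2/\{d\,m(m+1)\}$.*

At this sample size, polynomials of degree $md$ have $ne^{o(d)}$ coefficients. The usual bound on the squared error of Hermite truncation at this degree is asymptotic to $\lambda^2/(md)$. The minimax risk is smaller by the factor $m+1$.

## 5 Examples

In this section $X$ is uniform and $(\log n)/d\to\infty$. Other regimes follow by substituting from Corollary 7. We compare with the bounds that Shen et al. (2021) state for Lipschitz $\eta$. Those bounds are stated for all absolutely continuous input laws, a larger model than ours.

### 5.1 Example 1: Least squares

For $\phi(a)=(1-a)^2$, we have $H(p)=4p(1-p)$, $g(q)=2q-1$ and $c_\phi=8$. Hence
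$$M^\phi_{n,d}\sim\frac{2e\lambda^2}{\pi d}\,n^{-2/(d+2)}.$$
The CNN bound has the same rate with prefactor $O(d^2)$.

### 5.2 Example 2: Modified logistic loss

Let $\phi(a)=\max\{\log(1+e^{-a}),\log(1+e^{-T})\}$ with $T>0$. The conditional minimizer $g$ is the logit clipped to $[-T,T]$. The function $H$ equals the binary entropy where clipping is inactive and continues along its tangents elsewhere. Also $\ell(p,g(q))=H(q)+H'(q)(p-q)-H(p)$.

On the unclipped interval, $-H''(p)=1/\{p(1-p)\}$. Assumption 2 therefore holds with $c_\phi=4\cosh^2(T/2)$, and
$$M^\phi_{n,d}\sim\frac{e\lambda^2\cosh^2(T/2)}{\pi d}\,n^{-2/(d+2)}.$$
The CNN bound is $O(d^{3/2})\,n^{-1/(0.75d+2)}$.

### 5.3 Example 3: Modified exponential loss

Let $\phi(a)=\max\{e^{-a},e^{-T}\}$. The same argument applies with half the logit, and $-H''(p)=\tfrac12\{p(1-p)\}^{-3/2}$ on the unclipped interval. Thus $c_\phi=4\cosh^3T$, and
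$$M^\phi_{n,d}\sim\frac{e\lambda^2\cosh^3T}{\pi d}\,n^{-2/(d+2)}.$$
In this model, the exponential loss has exactly the same dependence on dimension as least squares.

### 5.4 Example 4: SVM

For the hinge loss,
$$\frac{2\sqrt e}{\pi}-o(1)\le\frac{\sqrt d}{\lambda}\,n^{1/(d+2)}M^{\rm hinge}_{n,d}\le\sqrt{\frac{2e}{\pi}}+o(1).$$
The exponent $1/(d+2)$ is classical (Yang, 1999). In particular, the larger exponent $1/(0.75d+2)$ stated by Shen et al. (2021) for noise exponent zero cannot hold uniformly over $\mathcal C$.

## 6 Related works

### 6.1 Error bounds in regression and classification

Jiao et al. (2023) obtained polynomial prefactors for regression with deep networks. Exact minimax constants are known for Sobolev ellipsoids in $L^2$ (Pinsker, 1980) and for Hölder classes in the supremum norm (Korostelev, 1993; Donoho, 1994). Matching a linear estimator with a nearly Gaussian prior is Pinsker's strategy. For periodic Sobolev classes, Kühn, Sickel and Ullrich (2014) showed that the asymptotic approximation constants decrease with $d$. Kühn, Mayer and Ullrich (2016) found the order of the approximation error in all regimes of $n$ and $d$.

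The closest work is that of Bizeul and Klartag (2025). They study Lipschitz regression under log-concave input laws with subexponential sample sizes. For laws with the Gaussian rate of polynomial approximation, they prove that polynomial estimators are minimax up to constants over a wide range. Their lower bound also regularizes random functions. Their setting allows dependent coordinates. For product laws, Theorem 6 supplies the leading constant and covers exponential and larger sample sizes.

### 6.2 Entropy of covariance operators

Optimizing over states with a prescribed diagonal is the subject of density functional theory (Mermin, 1965; Lieb, 1983). Bach (2022) studies the von Neumann entropy of kernels with unit diagonal. Lifshits and Tulyakova (2006) showed that the spectral entropy of one factor governs the approximation complexity of a given tensor-product random field. Our use of the Golden–Thompson inequality follows Frank and Lieb (2012). To our knowledge, the identification of the constrained entropy maximum with a minimax risk is new.

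## 7 Conclusion

For inputs with i.i.d. coordinates, the one-dimensional function $S$ determines the leading term of the minimax excess risk at every superpolynomial sample size. This gives an exact benchmark for the prefactor of any classifier, including a CNN.

Three questions remain open. We have not closed the factor $\sqrt{2/\pi}$ for the hinge and 0-1 losses. Our exact constants do not cover Hölder exponents below one or dependent coordinates. Finally, our optimal estimator comes from a minimax theorem, and we have not shown that empirical risk minimization over CNNs attains the same constant.

## Appendix A. The entropy function

We use the following standard facts about states. See Wehrl (1978) for (F1)–(F3), Lieb and Thirring (1976) for (F4), and Holevo (2012, Chapter 11) for (F5).

- **(F1)** Entropy is concave. A state $\gamma$ on a tensor product, with one-factor partial traces $\gamma_i$, satisfies $\operatorname{Ent}(\gamma)\le\sum_i\operatorname{Ent}(\gamma_i)$.
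- **(F2)** If $B$ is self-adjoint and $\operatorname{Tr}e^{-B}<\infty$, then $\operatorname{Ent}(\gamma)\le\operatorname{Tr}(\gamma B)+\log\operatorname{Tr}e^{-B}$. When both sides are finite, equality holds exactly for $\gamma\propto e^{-B}$.
- **(F3)** For such $B$ and bounded self-adjoint $V$, $\operatorname{Tr}e^{-B-V}\le\operatorname{Tr}(e^{-B}e^{-V})$.
- **(F4)** For bounded $B,V\ge0$ and $r\ge1$, $\operatorname{Tr}(V^{1/2}BV^{1/2})^r\le\operatorname{Tr}(V^{r/2}B^rV^{r/2})$.
- **(F5)** Suppose $L\ge0$ and $\operatorname{Tr}e^{-tL}<\infty$ for all $t>0$. Then the states with $\operatorname{Tr}(\gamma L)\le\theta$ form a compact set in trace norm, on which entropy is continuous.

Let $L$ be the operator on $L^2(\mu)$ associated with the form $\int(u')^2d\mu$ on $H^1$, so that $\mathcal E(\gamma)=\operatorname{Tr}(\gamma L)$. Its eigenvalues are $0=\Lambda_0<\Lambda_1=\Lambda\le\Lambda_2\le\cdots$. The min-max principle and comparison with the uniform law give $\Lambda_k\ge ck^2$, so (F5) applies. Let $e_1$ be a normalized eigenfunction for $\Lambda$. It is continuously differentiable and has mean zero.

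A *unit curve* is a map $\Phi=(\Phi_k)\in H^1([0,1];\ell^2)$ with $\|\Phi(t)\|_2\equiv1$. It defines the state $\gamma_\Phi=\sum_k\Phi_k\otimes\Phi_k$. This state has kernel $\langle\Phi(t),\Phi(t')\rangle$, variance function one, and energy $\int\|\Phi'\|_2^2d\mu$. Every state in Definition 1 arises in this way, with $\Phi_k=\sqrt{p_k}\,u_k$.

### A.1 Proof of Lemma 2

*Step 1: small energy.* Let $\gamma$ be any state with $\mathcal E(\gamma)\le\theta$. For $t\ge1$, (F2) with $B=tL$ gives $\operatorname{Ent}(\gamma)\le t\theta+Ce^{-t\Lambda}$. In particular, $S$ is finite. For small $\theta$, the choice $t=\Lambda^{-1}\log(1/\theta)$ gives
$$\operatorname{Ent}(\gamma)\le\frac\theta\Lambda\log\frac1\theta+C\theta. \tag{3}$$
For the converse, take
$$\Phi=\big(\cos(ae_1),\ \sin(ae_1)\big),\qquad a^2=\theta/\Lambda. \tag{4}$$
This curve has speed $a|e_1'|$ and energy $\theta$. The Gram matrix of its two components in $L^2(\mu)$ has trace one. Its determinant is $a^2(1+o(1))$, because $\int e_1d\mu=0$. The nonzero eigenvalues of $\gamma_\Phi$ are therefore $1-p$ and $p$, with $p\sim\theta/\Lambda$. Together with (3), this proves the first asymptotic formula.

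*Step 2: upper bound for large energy.* Again let $\gamma$ be any state with $\mathcal E(\gamma)\le\theta$. The map $u\mapsto\sqrt\rho\,u$ is unitary from $L^2(\mu)$ to $L^2[0,1]$. It takes $\gamma$ to a state whose energy with respect to Lebesgue measure is at most $\theta'=(\sqrt\theta+C)^2$.

Let $L_0=-d^2/dx^2$ with Neumann conditions. By (F3) and the Riemann–Lebesgue lemma, as $t\to0$,
$$\operatorname{Tr}e^{-tL_0+\log\rho}\le1+\sum_{k\ge1}e^{-t\pi^2k^2}\int_0^1(1+\cos2\pi kx)\rho(x)\,dx=\frac{1+o(1)}{\sqrt{4\pi t}}.$$
Apply (F2) with $B=tL_0-\log\rho$ and $t=1/(2\theta')$. Uniformly in $\gamma$, as $\theta\to\infty$,
$$\operatorname{Ent}(\gamma)\le\frac12\log\frac{e\theta}{2\pi}-\int v_\gamma\log\rho\,d\mu+o(1). \tag{5}$$

*Step 3: lower bound for large energy.* Let $q_k\propto e^{-k^2/(2w^2)}$ be a probability distribution on $\mathbb Z$. Choose $w$ so that $4\pi^2\sum_kk^2q_k=\theta$, and put
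$$\Phi(t)=\big(\sqrt{q_k}\cos2\pi kt,\ \sqrt{q_k}\sin2\pi kt\big)_{k\in\mathbb Z}. \tag{6}$$
This curve has constant speed $\sqrt\theta$. As $\theta\to\infty$, Riemann sums give $w^2\sim\theta/(4\pi^2)$ and, for fixed $r>1$,
$$\sum_kq_k^r\sim r^{-1/2}\Big(\frac\theta{2\pi}\Big)^{(1-r)/2}.$$

The state $\gamma_\Phi$ is unitarily equivalent to $\sqrt\rho\,B\sqrt\rho$, where $B$ is the periodic convolution operator with eigenvalues $q_k$. The kernel of $B^r$ has constant diagonal $\sum_kq_k^r$. Hence (F4) gives $\operatorname{Tr}\gamma_\Phi^r\le(\sum_kq_k^r)\int_0^1\rho^r$. By Jensen's inequality,
$$\operatorname{Ent}(\gamma_\Phi)\ge-\frac{\log\operatorname{Tr}\gamma_\Phi^r}{r-1}\ge\frac12\log\frac\theta{2\pi}+\frac{\tfrac12\log r-\log\int_0^1\rho^r}{r-1}-o(1). \tag{7}$$
The last fraction tends to $1/2+h$ as $r\downarrow1$. Together with (5), this proves the second asymptotic formula.

*Step 4: shape.* The constraints in Definition 1 are affine in $\gamma$, so $S$ is concave by (F1). It is also finite, nondecreasing and unbounded. It is therefore continuous and strictly increasing. ∎

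### A.2 Two auxiliary lemmas

**Lemma 9.** *Fix $\varepsilon\in(0,1)$ and let $\theta_j\to\theta_\infty\in[0,\infty]$. Let $\gamma_j$ be states on $L^2(\mu)$ with $\mathcal E(\gamma_j)\le(1-\varepsilon)\theta_j$. Suppose that $\int Vv_{\gamma_j}d\mu\to\int Vd\mu$ for every bounded measurable $V$. Then $\operatorname{Ent}(\gamma_j)<S(\theta_j)$ for all large $j$.*

*Proof.* If $\theta_\infty=0$, then (3) and Lemma 2 give $\operatorname{Ent}(\gamma_j)\le(1-\varepsilon+o(1))S(\theta_j)$.

If $\theta_\infty=\infty$, use (5) and the hypothesis with $V=\log\rho$. This gives $\operatorname{Ent}(\gamma_j)\le S(\theta_j)+\frac12\log(1-\varepsilon)+o(1)$.

Otherwise, by (F5), every subsequence has a further subsequence converging in trace norm to a state $\gamma$ with $\mathcal E(\gamma)\le(1-\varepsilon)\theta_\infty$. Testing against bounded multiplication operators gives $v_\gamma=1$. Along this subsequence,
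$$\operatorname{Ent}(\gamma_j)\to\operatorname{Ent}(\gamma)\le S((1-\varepsilon)\theta_\infty)<S(\theta_\infty)=\lim S(\theta_j).\qquad∎$$

Given a state with eigenvalues $p_k$, let $W_1,\dots,W_d$ be independent copies of $-\log p_J$, where $\mathbb P(J=k)=p_k$.

**Lemma 10.** *Fix $\varepsilon>0$. Suppose $d\to\infty$, $d\theta\to\infty$ and $\theta\to\theta_\infty\in[0,\infty]$. There is a continuous $b\ge0$, independent of $d$, with $\int b^2d\mu=1+\varepsilon$, for which the following holds. For large $d$ there are continuously differentiable unit curves $\Phi$ with $\|\Phi'(t)\|_2\le\sqrt\theta\,b(t)$ whose states satisfy*
$$W_1+\dots+W_d-dS(\theta)\to+\infty\quad\text{in probability}.$$

*Proof.* If $\theta_\infty=0$, use (4) with $(1+\varepsilon)\theta$ in place of $\theta$, and let $b=\sqrt{(1+\varepsilon)/\Lambda}\,|e_1'|$. Then $\sum_iW_i$ is at least $\log(1/p)$ times a binomial$(d,p)$ variable, where $p\sim(1+\varepsilon)\theta/\Lambda$. Since $dp\to\infty$, Lemma 2 gives $\sum_iW_i\ge(1+\varepsilon-o_{\mathbb P}(1))\,dS(\theta)$. Also $dS(\theta)\to\infty$.

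If $\theta_\infty=\infty$, use (6) with $(1+\varepsilon)\theta$ in place of $\theta$, and let $b=\sqrt{1+\varepsilon}$. Put $\kappa=\frac18\log(1+\varepsilon)$. By (7) and Lemma 2, there is a fixed $r>1$ such that, eventually,
$$\mathbb Ee^{-(r-1)W_1}=\operatorname{Tr}\gamma_\Phi^r\le e^{-(r-1)(S(\theta)+2\kappa)}.$$
Markov's inequality gives $\mathbb P\{\sum_iW_i\le d(S(\theta)+\kappa)\}\le e^{-(r-1)\kappa d}$.

Otherwise, choose a unit curve with energy at most $(1+\varepsilon/2)\theta_\infty$ and entropy greater than $S(\theta_\infty)$. Approximate it in $H^1$, and hence uniformly, by continuously differentiable curves. Divide these by their pointwise norms. The resulting unit curves still converge in $H^1$, and their states converge in trace norm. By (F5), one of them, $\Phi$, has energy less than $(1+\varepsilon)\theta_\infty$ and entropy greater than $S(\theta_\infty)$. Let $b$ be the multiple of $\|\Phi'\|_2$ with $\int b^2d\mu=1+\varepsilon$. The speed bound holds eventually, and the law of large numbers completes the proof. ∎

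## Appendix B. Proofs of the theorems

Throughout, $N=n\sigma^2=e^{dS(\theta)}$.

### B.1 Proof of Lemma 3

For the first claim, clip $\hat\eta$ to $[0,1]$ and take $\hat f=g(\hat\eta)$.

Clipping $f$ to $[-1,1]$ does not increase its hinge risk. Put $z=\eta-1/2$. For $|f|\le1$, the excess hinge risk is
$$2\int(|z|-zf)\,dP. \tag{8}$$
This is twice the excess 0-1 risk of the rule that predicts $1$ with probability $(1+f)/2$. Hence $M^{\rm hinge}_{n,d}=2M^{0\text{-}1}_{n,d}$.

Given $\hat\eta$ and $s>0$, put $\hat z=\hat\eta-1/2$, and let $\hat f$ be $\hat z/s$ clipped to $[-1,1]$. Maximizing over $z$ gives
$$z(1-\hat f)-\frac{(z-\hat z)^2}{2s}\le\hat z(1-\hat f)+\frac s2(1-\hat f)^2\le\frac s2.$$
Indeed, the middle expression equals $s(1-\hat f^2)/2$ if $|\hat z|\le s$, and is nonpositive otherwise. By symmetry, the same bound holds with $-z(1+\hat f)$ in place of $z(1-\hat f)$. Thus (8) is at most $s+\|\hat\eta-\eta\|^2/s$. Take expectations and optimize over $s$. ∎

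### B.2 Proof of Theorem 4

*Step 1: linear estimators.* Let $B$ be a Hilbert–Schmidt operator on $L^2(P)$ with kernel $B(x,y)$. The estimator
$$\hat\eta(x)=\frac1n\sum_{i=1}^n\frac{1+Y_i}2B(x,X_i)$$
has risk at most $r(B,\eta)=\|\eta-B\eta\|^2+\|B\|_{\rm HS}^2/n$.

The class $\mathcal C$ is compact in $L^2(P)$, so the priors $\pi$ on $\mathcal C$ form a weakly compact convex set. The function $\int r(B,\eta)\,d\pi(\eta)$ is continuous and affine in $\pi$, and continuous and convex in $B$. These are the hypotheses of Sion's (1958) minimax theorem, which gives
$$\inf_B\sup_\eta r(B,\eta)=\sup_\pi\inf_B\int r(B,\eta)\,d\pi(\eta).$$
Diagonalize $\int\eta\otimes\eta\,d\pi=\sum_j\tau_j\,u_j\otimes u_j$. Let $B$ project onto the $u_j$ with $\tau_j>1/n$. This bounds the inner infimum by
$$m(\pi)=\sum_j\min\{\tau_j,1/n\}.$$

It remains to show $\sup_\pi m(\pi)\le(1+o(1))\sigma^2$. Suppose this fails. Then, for some $\varepsilon\in(0,1)$, there are priors along a subsequence with $m=m(\pi)\ge\sigma^2/(1-\varepsilon)$. We may assume $\theta\to\theta_\infty\in[0,\infty]$.

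*Step 2: a state with large entropy and small energy.* Put
$$p_j=\min\{\tau_j,1/n\}/m,\qquad\gamma=\sum_jp_j\,u_j\otimes u_j.$$
Then $p_j\le1/N$ and $p_j\le\tau_j/m$. Moreover, $\sum_j\tau_j\|\nabla u_j\|^2=\int\|\nabla\eta\|^2d\pi\le\lambda^2$. Therefore
$$\operatorname{Ent}(\gamma)\ge dS(\theta),\qquad\mathcal E(\gamma)\le\lambda^2/m\le(1-\varepsilon)d\theta. \tag{9}$$

*Step 3: rare sets.* We claim that, for large $d$ and every measurable set $U$,
$$\int_Uv_\gamma\,dP\le2e^{-d}+Cd^2P(U). \tag{10}$$
If $\theta_\infty<\infty$, this follows from $v_\gamma(x)\le m^{-1}\int\eta(x)^2d\pi\le1/m\le Cd$.

If $\theta_\infty=\infty$, put $k=\lfloor e^{S(\theta)-1}\rfloor$. Lemma 2 gives $k\ge c\sqrt\theta$. Let $\Pi$ be conditional expectation with respect to the partition into $k^d$ equal cubes. It is an orthogonal projection of rank $k^d$, so
$$\sum_jp_j\|\Pi u_j\|^2\le k^d/N\le e^{-d}.$$
Every $\eta\in\mathcal C$ satisfies $|\eta-\Pi\eta|\le\lambda\sqrt d/k$. Hence, almost everywhere,
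$$\sum_jp_j(u_j-\Pi u_j)^2\le\frac1m\int(\eta-\Pi\eta)^2d\pi\le\frac{\lambda^2d}{mk^2}\le Cd^2.$$
Now (10) follows from $u^2\le2(\Pi u)^2+2(u-\Pi u)^2$.

*Step 4: reduction to one coordinate.* Let $\bar\gamma$ be the average of the $d$ one-coordinate partial traces of $\gamma$. The energy of $\gamma$ is the sum of their energies. Thus (F1) and (9) give
$$\operatorname{Ent}(\bar\gamma)\ge S(\theta),\qquad\mathcal E(\bar\gamma)\le(1-\varepsilon)\theta.$$
For bounded $V$,
$$\int Vv_{\bar\gamma}\,d\mu=\int\frac1d\sum_{i=1}^dV(x_i)\,v_\gamma(x)\,dP(x).$$
Fix $\delta>0$. By Hoeffding's inequality, the average inside this integral is within $\delta$ of $\int Vd\mu$ outside a set of $P$-measure at most $2e^{-cd}$. Since $v_\gamma$ is a probability density, (10) yields $\int Vv_{\bar\gamma}d\mu\to\int Vd\mu$. This contradicts Lemma 9. ∎

### B.3 Proof of Theorem 5

We use two facts about centered, continuous Gaussian processes on a compact set (Adler and Taylor, 2007, Chapter 2).

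- **Sudakov–Fernique.** If $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Z'_s-Z'_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- **Borell–TIS.** If $\sup_t\mathbb EZ_t^2\le w$, then $\mathbb P(\sup Z>\mathbb E\sup Z+\delta)\le e^{-\delta^2/(2w)}$.

*Step 1: construction.* Take $\Phi$ and $b$ from Lemma 10. Let $G$ be centered Gaussian with
$$\mathbb EG(x)G(y)=\prod_{i=1}^d\langle\Phi(x_i),\Phi(y_i)\rangle.$$
For $a_i\in[-1,1]$, induction gives $1-\prod_ia_i\le\sum_i(1-a_i)$. Therefore
$$\mathbb E\{G(x)-G(y)\}^2\le\sum_i\|\Phi(x_i)-\Phi(y_i)\|_2^2. \tag{11}$$
In particular, $G$ has a continuous version.

Choose $A$ such that $\mathbb E(|Z|-A)_+^2\le\varepsilon^2$ for standard normal $Z$. Let $G_A$ be $G$ clipped to $[-A,A]$, and define the McShane envelope
$$F(x)=\inf_y\{G_A(y)+K\|x-y\|_2\},\qquad K=(1+\varepsilon)\sqrt{d\theta}=\frac{(1+\varepsilon)\lambda}{\sigma}.$$
Then $F$ is $K$-Lipschitz and $-A\le F\le G_A\le A$. Since $\sigma\to0$, this proves (a).

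*Step 2: the envelope changes little.* Fix $\delta>0$. Put
$$r_0=(2A+\delta)/K,\qquad\bar b(t)=\max_{|t'-t|\le r_0}b(t').$$
Since $r_0\to0$, we have $\int\bar b^2d\mu\to1+\varepsilon$. Call $x$ *typical* if $\sum_i\bar b(x_i)^2\le(1+\varepsilon)^2d$. By Chebyshev's inequality, the typical points have $P$-measure tending to one.

Fix a typical $x$ and $r\le r_0$. For $y,y'$ within distance $r$ of $x$, (11) gives
$$\mathbb E\{G(y)-G(y')\}^2\le\theta\sum_i\bar b(x_i)^2(y_i-y_i')^2.$$
Compare $G(x)-G(y)$ with $\sqrt\theta\sum_i\bar b(x_i)Z_i(x_i-y_i)$, where the $Z_i$ are independent standard normals. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{\|y-x\|_2\le r}\{G(x)-G(y)\}\le r\Big(\theta\sum_i\bar b(x_i)^2\Big)^{1/2}\le Kr.$$
Each variable in this supremum has variance at most $\theta\|b\|_\infty^2r_0^2\le C/d$. By the Borell–TIS inequality, the supremum exceeds $Kr+\delta$ with probability at most $e^{-cd}$.

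Apply this at the radii $r=j\delta/K$ for $1\le j\le\lceil2A/\delta\rceil$. With probability tending to one, uniformly over typical $x$,
$$G(x)-G(y)\le K\|x-y\|_2+2\delta\quad\text{whenever }\|x-y\|_2\le2A/K.$$
Clipping is monotone and 1-Lipschitz, so the same inequality holds for $G_A$. For $G_A$ it also holds at all more distant $y$, because $|G_A|\le A$. On this event, $0\le G_A(x)-F(x)\le2\delta$.

The difference $G_A-F$ never exceeds $2A$, and $\delta$ is arbitrary. Hence $\mathbb E\|F-G_A\|^2\to0$. By the choice of $A$, this proves (b).

*Step 3: the posterior mean vanishes.* Compare the law of the sample with its law under $\eta\equiv p_0$. The mutual information satisfies
$$I(G;D_n)\le n\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\eta(X))\,\|\,\mathrm{Ber}(p_0)\big)\le\frac{n\sigma^2A^2}{p_0(1-p_0)}=CN.$$

The covariance operator of $G$ is $\gamma_\Phi^{\otimes d}$. Write the Karhunen–Loève expansion as $G=\sum_\nu\sqrt{w_\nu}\,\xi_\nu u_\nu$, with independent standard normal $\xi_\nu$. Independence gives $\sum_\nu I(\xi_\nu;D_n)\le CN$.

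The Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10) states that $\mathbb E\operatorname{Var}(\xi_\nu\mid D_n)\ge e^{-2I(\xi_\nu;D_n)}$. Hence
$$\mathbb E\{\mathbb E(\xi_\nu\mid D_n)^2\}\le\min\{1,\,2I(\xi_\nu;D_n)\}.$$
For every $\delta>0$, it follows that
$$\mathbb E\|\mathbb E(G\mid D_n)\|^2\le\sum_{\nu:\,w_\nu>\delta/N}w_\nu+2C\delta=\mathbb P\Big\{\sum_iW_i<dS(\theta)+\log\frac1\delta\Big\}+2C\delta.$$
The probability tends to zero by Lemma 10. Letting $\delta\downarrow0$ proves (c). ∎

### B.4 Proof of Theorem 6

The upper bounds follow from Lemma 3 and Theorem 4. For the lower bounds, it suffices to consider subsequences on which $\theta$ converges in $[0,\infty]$. We bound the Bayes risk under the prior of Theorem 5.

Fix $c'\in(0,c_\phi)$. Let $p_0$ be the midpoint of the interval $I$ in Assumption 2(b). For large $d$, the random $\eta$ takes values in $I$. For each $a$, the function $\ell(\cdot,a)$ is nonnegative and $c'$-strongly convex on $I$. If $p(a)$ is its minimizer there, then
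$$\ell(p,a)\ge\frac{c'}2\{p-p(a)\}^2,\qquad p\in I.$$
Given any estimator $\hat f$, put $\hat F=(1+\varepsilon)\{p(\hat f)-p_0\}/\sigma$. By Theorem 5(b) and (c),
$$(\mathbb E\|\hat F-F\|^2)^{1/2}\ge(\mathbb E\|G-\mathbb E(G\mid D_n)\|^2)^{1/2}-\varepsilon-o(1)=1-\varepsilon-o(1).$$
Therefore
$$\liminf\frac{M^\phi_{n,d}}{\sigma^2}\ge\frac{c'}2\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2.$$
Let $\varepsilon\downarrow0$ and $c'\uparrow c_\phi$.

For the hinge loss, take $p_0=1/2$ and assume $|\hat f|\le1$. Theorem 5(c) gives $\mathbb E\int G\hat f\,dP=o(1)$, uniformly in $\hat f$. By (8) and Theorem 5(b), the Bayes excess risk is
$$\frac{2\sigma}{1+\varepsilon}\,\mathbb E\int(|F|-F\hat f)\,dP\ge\frac{2\sigma}{1+\varepsilon}\big(\sqrt{2/\pi}-2\varepsilon-o(1)\big).$$
Let $\varepsilon\downarrow0$. ∎

### B.5 Proof of Corollary 7

By (2), $\log n=dS(\theta)+\log(d\theta/\lambda^2)$, and $d\theta\to\infty$.

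If $\log n=O(d)$, then $\theta$ is bounded. The last term is then $O(\log d)=o(\log n)$, so $S(\theta)\sim(\log n)/d$. This gives the second case. It also gives the first, because Lemma 2 implies $S^{-1}(s)\sim\Lambda s/\log(1/s)$ as $s\to0$.

If $(\log n)/d\to\infty$, then $\theta\to\infty$. Lemma 2 gives
$$\log n=\frac{d+2}2\log\theta+\frac d2\log\frac{e^{1+2h}}{2\pi}+o(d).$$
Hence $\theta\sim2\pi e^{-1-2h}n^{2/(d+2)}$, which is the third case. ∎

### B.6 Proof of Proposition 8

We first compute $S$ for the standard normal law, with density $\rho$. Let $\theta=m(m+1)$ and $\omega=m+1/2$, so that $\omega^2=\theta+1/4$. Let $\gamma$ be admissible in Definition 1, and let $\tilde\gamma$ be its image under $u\mapsto\sqrt\rho\,u$. Since $\sum_kp_ku_k^2=1$, we have $\sum_kp_ku_ku_k'=0$ almost everywhere. Therefore
$$\operatorname{Tr}(\tilde\gamma\,x^2)=1,\qquad\operatorname{Tr}\Big(-\tilde\gamma\,\frac{d^2}{dx^2}\Big)=\sum_kp_k\int\Big(u_k'-\frac{xu_k}2\Big)^2d\mu\le\omega^2.$$

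The operator $-d^2/dx^2+\omega^2x^2$ has simple eigenvalues $\omega(2k+1)$, $k\ge0$. Its mean under $\tilde\gamma$ is at most $2\omega^2=\omega(2m+1)$. By (F2), $\operatorname{Ent}(\gamma)$ is at most the entropy of the geometric law with mean $m$.

Equality is attained by the kernel $e^{-\theta(t-t')^2/2}$. This kernel comes from a unit curve of constant speed $\sqrt\theta$. Its eigenvalues on $L^2(\mu)$ are $m^k/(m+1)^{k+1}$, $k\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). Thus
$$S(m(m+1))=(m+1)\log(m+1)-m\log m.$$
In particular, $S$ is continuous and strictly increasing, and (2) gives $\theta_{n,d}\to m(m+1)\in(0,\infty)$.

Only the case $0<\theta_\infty<\infty$ of the preceding proofs is now needed, and its ingredients remain valid. Fact (F5) applies because $L$ has eigenvalues $0,1,2,\dots$. The class $\mathcal C$ is compact in $L^2(P)$ by the Arzelà–Ascoli theorem and dominated convergence. Lemma 10 holds with constant $b$, using the kernel above with parameter $(1+\varepsilon/2)\theta_\infty$. Lemma 9 and Sections B.1–B.4 then apply unchanged. ∎

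## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Bach, F. (2022). Information theory with kernel methods. arXiv:2202.08545.

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Frank, R. L. and Lieb, E. H. (2012). Entropy and the uncertainty principle. *Ann. Henri Poincaré* 13.

Holevo, A. S. (2012). *Quantum Systems, Channels, Information*. De Gruyter.

Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51.

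Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Kühn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.* 54.

Kühn, T., Sickel, W. and Ullrich, T. (2014). Approximation numbers of Sobolev embeddings: sharp constants and tractability. *J. Complexity* 30.

Lieb, E. H. (1983). Density functionals for Coulomb systems. *Int. J. Quantum Chem.* 24.

Lieb, E. H. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*. Princeton University Press.

Lifshits, M. A. and Tulyakova, E. V. (2006). Curse of dimensionality in approximation of random fields. *Probab. Math. Statist.* 26.

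Mermin, N. D. (1965). Thermal properties of the inhomogeneous electron gas. *Phys. Rev.* 137.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Shen, G., Jiao, Y., Lin, Y. and Huang, J. (2021). Non-asymptotic excess risk bounds for classification with deep convolutional neural networks. arXiv preprint, May 2021.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Wehrl, A. (1978). General properties of entropy. *Rev. Mod. Phys.* 50.

Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inform. Theory* 45.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32.
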